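# How many pages need an auxiliary variable in consistent asynchronous PageRank?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distributed PageRank algorithm of Lagoa, Zaccarian and Dabbene keeps the sum of its estimates equal to one at every step, at the cost of a second variable at each page. We ask how many of these variables can be removed. We consider sum-preserving algorithms that use one equation at a time, allocate their memory before the web is known, and are differentiable at their equilibrium. We require local exponential stability on every strongly connected weighted web and for every selection rule with bounded waiting times, with an overshoot constant independent of the rule. If the teleportation vector is concentrated on one page, no auxiliary variable is needed: we give an explicit multiplicative algorithm whose iterates are probability vectors. If it has two or more positive entries, all but a bounded number of pages need auxiliary variables, however many the other pages store. The bound depends only on the damping factor, and is 19 for the usual value 0.85.

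*Keywords:* PageRank, consistency, asynchronous algorithms, memory lower bounds

## 1. INTRODUCTION

The PageRank vector (Brin and Page, 1998) is a probability vector solving a large sparse linear system, and many distributed methods compute it. Ishii and Tempo (2010) use time averaging and converge sublinearly. Exponential convergence is obtained by You et al. (2017), Dai and Freris (2017), and Suzuki and Ishii (2019), but their estimates need not sum to one before the limit. For stationary distributions, the methods of Avrachenkov et al. (2020) and D'Orazio et al. (2021) return probability vectors through a global normalization.

Lagoa et al. (2017) obtained exponential convergence together with *consistency*: the estimate sums to one at every step, and all updates are local. Their algorithm stores an auxiliary variable at every page. Auxiliary variables also serve to maintain coupling constraints in distributed optimization (Liu et al., 2024).

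This paper asks whether consistency requires that memory. Call a page a *seed* if its teleportation probability is positive. Within the class of algorithms specified in Problem 1 below, the answer is a dichotomy.

- With one seed, no page needs an auxiliary variable (Theorem 1).
- With two or more seeds, at least $n-c(m)$ of the $n$ pages need one, where $c(m)$ depends only on the teleportation parameter $m$ (Theorem 2).

For uniform teleportation, the memory used by Lagoa et al. is therefore optimal in this class up to an additive constant.

The closest lower bounds that we know concern other problems. Qu and Li (2016) and Sundararajan et al. (2018) show limitations of distributed optimization methods in which every agent has a single state. Olshevsky and Tsitsiklis (2010) bound the speed of memoryless averaging, and we follow them in using smoothness to prevent storage in the digits of a real number. Those results treat networks with no additional memory anywhere. Theorem 2 allows nonlinear updates and memories of any finite dimension on all but a constant number of pages.

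## 2. PROBLEM STATEMENT AND DEFINITIONS

Fix $n\ge2$, $m\in(0,1)$ and a probability vector $q\in\mathbb R^n$. Set $\alpha:=1-m$ and $g:=mq$. A *web* is a nonnegative column-stochastic matrix $A$ with zero diagonal, where $a_{kj}$ is the weight of the link $j\to k$. Its PageRank $x^*$ solves

$$Hx^*=g,\qquad H:=I-\alpha A. \tag{1}$$

Since $\mathbf 1^TH=m\mathbf 1^T$, we have $\mathbf 1^Tx^*=1$. Let $h_k^T$ be the $k$th row of $H$. Its support $S_k$ consists of $k$ and the pages linking to $k$. We write $\mathbf e_k$ for the unit vectors and $|\cdot|$ for the Euclidean norm.

**Definition 1.** A *consistent local algorithm* assigns to each page $j$, independently of the web, a state $\xi_j=(z_j,b_j)\in\mathbb R\times\mathbb R^{\nu_j}$. Page $j$ is *memoryless* if $\nu_j=0$. To each page $k$ and each possible row $h_k$, the algorithm assigns a map that reads and changes only the states in $S_k$ and preserves $\sum_{j\in S_k}z_j$. The maps may depend on $n$, $m$, $q$ and the page labels.

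Given a web, let $F_k$ be the resulting map on the whole state $\xi=(z,b)$. A selection rule $\kappa$ generates $\xi(t+1)=F_{\kappa(t)}(\xi(t))$. It is *admissible* if, for some $N$, every page is selected in any $N$ consecutive steps.

**Problem 1.** Find a consistent local algorithm such that every strongly connected web admits a state $\xi^*=(x^*,b^*)$ and a constant $K$ with the following properties.

1. *Regularity:* each $F_k$ is defined near $\xi^*$, fixes $\xi^*$, and is differentiable there.
2. *Exponential convergence:* for every admissible $\kappa$ there is $\mu<1$ such that

$$|\xi(t)-\xi^*|\le K\mu^t|\xi(0)-\xi^*|,\qquad t\ge0, \tag{2}$$

for all $\xi(0)$ sufficiently close to $\xi^*$ with $\mathbf 1^Tz(0)=1$.

*Remark 1.* This is a version of the problem of Lagoa et al. (2017) with two robustness requirements made explicit. The algorithm must recover from small consistent perturbations of its state. Also, a slow page may worsen $\mu$ but not $K$.

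Their algorithm meets both requirements. Let $T_k$ replace the entries in $S_k$ by their mean. In terms of $\hat x:=z-b$, the algorithm reads

$$\hat x^+=\hat x-\frac{h_k^T\hat x-g_k}{|h_k|^2}h_k,\qquad b^+=T_k(z-\hat x^+),\qquad z^+=\hat x^++b^+. \tag{3}$$

**Proposition 1.** For every $q$, algorithm (3) solves Problem 1 with $\nu_j=1$ for all $j$.

**Proof.** Take $\xi^*=(x^*,0)$ and $e:=\hat x-x^*$. With $P_k$ the orthogonal projection onto $h_k^\perp$,

$$e^+=P_ke,\qquad b^+=T_k(b+e-e^+),\qquad z^+-x^*=T_k(z-x^*)+(I-T_k)e^+.$$

A product of the $P_k$ containing every index is a strict contraction. By connectivity, the same holds for the $T_k$ on $\mathbf 1^\perp$. There are finitely many products of length $N$, so this cascade satisfies (2) with constants $K_N,\mu_N$.

To remove the dependence of $K$ on $N$, we use the known fact that trajectories of $e$ have uniformly bounded length (Güntürk and Thao, 2019). Here is a proof. We show by induction on a set $R$ of rows that a finite trajectory using only $R$ has length at most a constant times its longest step.

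After removing a constant component, assume $e\in\operatorname{span}\{h_k:k\in R\}$. Cut the trajectory into shortest segments that use all of $R$, and a remainder. By induction, a piece with longest step $\sigma$ has length at most $C\sigma$. A complete segment meets every hyperplane $h_k^\perp$, $k\in R$, so its initial point satisfies $\sigma\le|e|\le C'\sigma$. Along it, $|e|^2$ decreases by at least $\sigma^2\geq|e|^2/C'^2$. The lengths of the pieces are thus dominated by a geometric series with sum at most $C''|e(0)|$. If there is a complete segment, $|e(0)|$ is at most $C'$ times the longest step, which closes the induction.

No step exceeds $|e(0)|$, so $|b(t)|\le|b(0)|+C|e(0)|$ for every $\kappa$. Hence $|\xi(t)-\xi^*|\le K_0|\xi(0)-\xi^*|$ with $K_0$ independent of $\kappa$. Finally, $\min\{K_0,K_N\mu_N^t\}\le2K_0\mu_N^{\lambda t}$ for small $\lambda>0$. ◇

## 3. A MEMORYLESS ALGORITHM AND ITS PROPERTIES

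In this section and the next, $q=\mathbf e_s$ for a single seed $s$. When $s$ is selected, nothing happens. When $k\ne s$ is selected, it computes

$$w_j:=\alpha a_{kj},\qquad y:=\sum_jw_jz_j,\qquad\theta:=\frac{z_k-y}{z_k+y},$$

with $\theta:=0$ if $z_k=y=0$, and performs

$$z_j^+=\frac{z_j}{1-\theta w_j}\quad(j\ne k),\qquad z_k^+=z_k-\sum_{j\ne k}(z_j^+-z_j). \tag{4}$$

The factors $1/(1-\theta w_j)$ have the form of empirical likelihood weights (Owen, 1988). There the multiplier solves a nonlinear equation. Here it is explicit, and page $k$ absorbs the difference.

**Proposition 2.** On nonnegative vectors, (4) is a consistent local algorithm with no auxiliary variables. It satisfies

$$z_k^+\ge(z_k+y)/2. \tag{5}$$

In particular, it maps probability vectors to probability vectors and keeps positive entries positive.

**Proof.** We have $|\theta|\le1$ and $0\le w_j\le\alpha$, so the denominators are at least $m$. Locality and consistency are clear. If $y=0$, nothing changes and (5) holds. If $y>0$, then $\theta<1$, and for either sign of $\theta$,

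$$z_j^+-z_j=\frac{\theta w_jz_j}{1-\theta w_j}\le\frac{\theta w_jz_j}{1-\theta}.$$

The right sides sum to $\theta y/(1-\theta)=(z_k-y)/2$, which gives (5). ◇

## 4. CONVERGENCE ANALYSIS

For positive probability vectors, let $D(p\|z):=\sum_jp_j\log(p_j/z_j)$.

**Lemma 1.** Let $p,z$ be positive probability vectors, $k\ne s$, and $h_k^Tp=0$. Then

$$D(p\|z)-D(p\|z^+)\ge p_k\big(\theta-\log(1+\theta)\big)\ge p_k\theta^2/4. \tag{6}$$

**Proof.** Inequality (5) says that $z_k^+/z_k\ge1/(1+\theta)$. For $j\ne k$, we have $\log(z_j^+/z_j)\ge\theta w_j$. Multiply the logarithms by the entries of $p$ and add, using $\sum_jw_jp_j=p_k$. The last inequality in (6) holds for all $\theta\in(-1,1]$. ◇

**Theorem 1.** Let $q=\mathbf e_s$, and suppose that every page is reachable from $s$. Start (4) from any probability vector with $z_s(0)>0$, for example $z(0)=q$.

1. If every page is selected infinitely often, then $z(t)\to x^*$.
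2. If $\kappa$ is admissible, the convergence is exponential. Moreover, (4) solves Problem 1.
3. If pages are selected independently and uniformly, then almost surely $|z(t)-x^*|=O(e^{-m^2t/(32n)})$, with a random implied constant.

**Proof.** By reachability $x^*>0$, and by (5) all entries of $z$ become positive in finite time. We restart the clock there. Since $h_k^Tx^*=0$ for $k\ne s$, Lemma 1 shows that $V(z):=D(x^*\|z)$ is nonincreasing. The trajectory therefore stays in a compact sublevel set $\Omega$ of the open simplex. Also $\sum_t\theta(t)^2<\infty$, where $\theta(t):=0$ if $\kappa(t)=s$.

The vector $H(z-x^*)$ has zero sum, so its $s$th entry is determined by the others. Hence

$$|z-x^*|\le C\max_{k\ne s}|h_k^Tz|. \tag{7}$$

*Proof of item 1.* We use an argument familiar from Bregman projections (Bauschke and Borwein, 1997). Let $\bar z$ be a cluster point, and suppose that $R:=\{k\ne s:h_k^T\bar z\ne0\}$ is nonempty. By Lemma 1, selections outside $R$ do not increase $D(\bar z\|z)$. Whenever the trajectory comes close to $\bar z$, it therefore stays close until the next selection in $R$. At that step $|\theta|$ is bounded away from zero, contradicting $\theta(t)\to0$. So $R$ is empty, and (7) gives $\bar z=x^*$.

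*Proof of item 2.* On $\Omega$ we have $c_1|z-x^*|^2\le V\le c_2|z-x^*|^2$. At each step with $k\neq s$, we also have $|z^+-z|\le C|\theta|$ and $|h_k^Tz|\le|\theta|$. Every page is selected during $[t,t+N)$, so (7) and (6) give

$$|z(t)-x^*|^2\le C\Big(\sum_{t'=t}^{t+N-1}|\theta(t')|\Big)^2\le C'N\big(V(z(t))-V(z(t+N))\big).$$

Thus $V(z(t+N))\le(1-c/N)V(z(t))$, where $c\in(0,1/2]$ is independent of $N$. It follows that $V(z(t))\le2(1-c/N)^{t/N}V(z(0))$. Fixing one sublevel set $\Omega$ around $x^*$ gives (2) with $K=\sqrt{2c_2/c_1}$. The maps (4) fix $x^*$ and are smooth near it.

*Proof of item 3.* Let $\|e\|_*^2:=\sum_je_j^2/x_j^*$. Cauchy–Schwarz and $\alpha Ax^*\le x^*$ give $\|\alpha Ae\|_*^2\le\alpha\|e\|_*^2$. Hence $\|He\|_*\ge(1-\sqrt\alpha)\|e\|_*$ for all $e$.

Take $e=z-x^*$, which is orthogonal to $x^*$ in this norm, and put $e':=e-(h_s^Te/m)x^*$. Then $\|e'\|_*\ge\|e\|_*$, and $He'$ is $He$ with its $s$th entry set to zero. Therefore

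$$\sum_{k\ne s}\frac{(h_k^Te)^2}{x_k^*}\ge(1-\sqrt\alpha)^2\|e\|_*^2.$$

As $z\to x^*$, we have $V=(1+o(1))\|e\|_*^2/2$, and page $k$ computes $\theta=(1+o(1))h_k^Te/(2x_k^*)$. By the first inequality in (6), the expected decrease of $V$ is at least $(1+o(1))(1-\sqrt\alpha)^2V/(4n)$. Since $1-\sqrt\alpha>m/2$, there is a neighborhood $U$ of $x^*$ on which

$$\mathbb E[V(z^+)\mid z]\le\lambda V(z),\qquad\lambda:=1-m^2/(16n).$$

Let $N_t$ count the times before $t$ spent in $U$. Then $\lambda^{-N_t}V(z(t))$ is a nonnegative supermartingale, so it is almost surely bounded. By item 1, so is $t-N_t$. Thus $|e(t)|=O(\lambda^{t/2})$. ◇

*Remark 2.* From $z(0)=q$, pages not reachable from $s$ keep the correct value zero and can be deleted. With this initialization, the three convergence statements hold on every web.

## 5. A LOWER BOUND FOR TWO OR MORE SEEDS

Let $d=d(m)$ be the least integer $d\ge3$ such that

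$$(1+\alpha)\Big(2-\frac3d\Big)>2\Big(1+\frac{2\alpha}d\Big)\Big(1+\frac1{\alpha d}\Big). \tag{8}$$

The difference of the two sides is $2\alpha-(3+7\alpha+2/\alpha)/d-4/d^2$. Hence $d\le\lceil7/\alpha^2\rceil$, and $d(0.15)=7$. Inequality (8) also implies $\alpha^2d>1$.

**Theorem 2.** If $q$ has at least two positive entries, every solution of Problem 1 has at most $2d(m)+5$ memoryless pages.

Together with Proposition 1, this places the least number of pages with auxiliary variables between $n-2d(m)-5$ and $n$.

Throughout this section, suppose that a solution has at least $2d+6$ memoryless pages. We derive two constraints on its linearization and then build a web that violates them.

### 5.1 Constraints on the linearization

Fix a strongly connected web. Let $J_k$ be the Jacobian of $F_k$ at $\xi^*$. It preserves the space $\mathcal E$ of state perturbations whose $z$-part sums to zero. We identify vectors in $\mathbb R^n$ with perturbations whose $b$-part vanishes. For a nonempty set $R$ of pages, define on $\mathcal E$

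$$\Gamma_R:=\sum_{k\in R}(I-J_k).$$

**Lemma 2.** There is a norm on $\mathcal E$ in which every $J_k$ is nonexpansive. For each $R$ there is a linear map $\Pi_R$, nonexpansive in that norm, such that

$$\Gamma_R\Pi_R=0,\qquad\operatorname{range}(I-\Pi_R)\subseteq\operatorname{range}\Gamma_R. \tag{9}$$

Moreover, $\Gamma:=\Gamma_{\{1,\dots,n\}}$ is invertible.

**Proof.** Differentiating (2) gives $|J_{\kappa(t-1)}\cdots J_{\kappa(0)}\xi|\le K\mu^t|\xi|$ on $\mathcal E$. Every finite sequence begins an admissible rule, so all products of the $J_k$ have norm at most $K$. As in Rota and Strang (1960), let $\|\xi\|$ be the supremum of $|J\xi|$ over all such products $J$, including the identity. This is the required norm.

The average $I-\Gamma_R/|R|$ is nonexpansive. The Cesàro means of its powers converge to the projection onto $\ker\Gamma_R$ along $\operatorname{range}\Gamma_R$, which we take as $\Pi_R$.

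If $\Gamma\xi=0$, then $\xi$ is the average of its images under the $n^t$ products of length $t$. None of these images is longer than $\xi$, so all have norm $\|\xi\|$. The images under the cyclic rule tend to zero, hence $\xi=0$. ◇

**Lemma 3.** If all pages in $S_k$ are memoryless, then $J_k=I-v_kh_k^T$ on $\mathcal E$, where $v_k$ is supported in $S_k$ and sums to zero. If $S_k$ is not the set of all pages, then $v_k$ depends only on $k$, $h_k$ and the entries of $x^*$ in $S_k$.

**Proof.** For each $k'\ne k$, choose a link $j\to k'$. For any $k''\notin\{j,k,k'\}$, move a small weight $\epsilon$ from $j\to k'$ to $j\to k''$. The web stays strongly connected and row $k$ is unchanged. So the same local map fixes the perturbed PageRank.

The derivative of that PageRank at $\epsilon=0$ is $\alpha x_j^*H^{-1}(\mathbf e_{k''}-\mathbf e_{k'})$, and $J_k$ fixes this vector. Among the $n-1\ge3$ pages other than $k$, each $k'$ is paired in this way with all but at most one other page. The differences $\mathbf e_{k''}-\mathbf e_{k'}$ therefore span the zero-sum vectors with zero $k$th entry. Hence $J_k$ fixes every zero-sum $e$ with $h_k^Te=0$.

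This gives the stated form, and the properties of $v_k$ follow from locality and consistency. Finally, if $j\notin S_k$, then $v_k=(I-J_k)(\mathbf e_k-\mathbf e_j)=(I-J_k)\mathbf e_k$. This is determined by the Jacobian of the local map. ◇

### 5.2 The web

Divide the pages into two *cells*. Each cell consists of:

- a memoryless *gate* $r$ and a memoryless *hub* $c$;
- a set $Q$ of $d$ memoryless *inputs*;
- a *path* $P=\{p_1,\dots,p_L\}$ that contains a seed and whose last page $u:=p_L$ is memoryless.

This is possible with $2d+6$ memoryless pages. Choose two seeds, one for each path, and use a seed as $u$ if it is memoryless. All pages without another role go on the paths.

In each cell, choose two distinct inputs $i,\ell$ and put $Q':=Q\setminus\{i,\ell\}$. Let $0<\tau<\delta$ with $\delta$ small. We first prescribe the PageRank:

$$x_k=g_k+\tau\quad(k\in Q),\qquad x_r=g_r+\alpha(1-\delta)\sum_{k\in Q}x_k,$$

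$$x_{p_1}=g_{p_1}+\alpha\delta x_i,\qquad x_{p_{l+1}}=g_{p_{l+1}}+\alpha x_{p_l},$$

$$x_c-\alpha x_{c'}=g_c+\alpha(x_r+x_u)+\alpha\delta\sum_{k\in Q\setminus\{i\}}x_k-d\tau, \tag{10}$$

where $c'$ is the hub of the other cell. Each path contains a seed, so $x_u$ is bounded below by a positive constant independent of $\delta$ and $\tau$. For small $\delta$, the same holds for the right side of the hub equation, and hence for $x_c$.

The links are as follows.

- Every input links to $r$ with weight $1-\delta$. The remaining weight $\delta$ goes to $p_1$ for the input $i$, and to $c$ for the other inputs.
- For $l<L$, page $p_l$ links to $p_{l+1}$ with weight one.
- Each input has one incoming link. Its parent $\pi$ is $r$ for $i$, is $c$ for $\ell$, and is $u$ for the pages of $Q'$. The weight is $\tau/(\alpha x_\pi)$.
- Pages $r$ and $u$ give their remaining weight to $c$, and $c$ gives its remaining weight to $c'$.

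The links from $c$ and $u$ to the inputs have weight $O(\delta)$. The link $r\to i$ has weight $\eta/\alpha$, where

$$\eta:=\frac\tau{x_r}\le\frac1{\alpha(1-\delta)d}.$$

Since $\alpha^2d>1$, all weights are positive for small $\delta$. The web is strongly connected, and (10) is exactly (1), so $x=x^*$. We will use the rows

$$h_r=\mathbf e_r-\alpha(1-\delta)\sum_{k\in Q}\mathbf e_k,\qquad h_i=\mathbf e_i-\eta\mathbf e_r,\qquad h_j=\mathbf e_j-\frac\tau{x_u}\mathbf e_u\quad(j\in Q').$$

Lemma 3 applies to all gates, hubs and inputs. Write

$$v_r=\gamma\mathbf e_r-\sum_{k\in Q}\beta_k\mathbf e_k,\qquad\gamma=\sum_{k\in Q}\beta_k.$$

Neither $h_r$ nor the entries of $x^*$ in $S_r$ depend on the choice of $i$ and $\ell$. By Lemma 3, neither does $v_r$. For each $(\delta,\tau)$, we may therefore choose $i,\ell$ in both cells so that

$$\beta_i\le\beta_\ell\le\beta_j\qquad(j\in Q'). \tag{11}$$

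The idea is that errors travel against the links, around the loop $r,Q',u,i,r$. An error waiting at $i$ biases the equation of the gate. When an error of opposite sign crosses the gate, both grow, as the charges do in an electrostatic doubler. Errors leave the loop only through $\ell$, and the gate cannot tell which input that is.

The next lemma will prevent the memory on the paths from interfering.

**Lemma 4.** For each small $\delta$ there is $\tau\in(0,\delta)$ with the following property. In each cell, some perturbation $\psi$ of the states in $\{i\}\cup P$ is fixed by all $J_k$, $k\in P$, and has $z$-part

$$(1,\alpha\delta,\alpha^2\delta,\dots,\alpha^L\delta). \tag{12}$$

**Proof.** Uncountably many values of $\tau$ lead to the same choices in (11). For these values, the rows of the pages in $P$ are identical, and so are their maps. The corresponding points $(\tau,\xi^*(\tau))$ form an uncountable subset of a Euclidean space, so one of them is not isolated. Fix that $\tau$, and take $\tau_l\ne\tau$ in the same set with $\xi^*(\tau_l)\to\xi^*(\tau)$.

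Restrict $\xi^*(\tau_l)-\xi^*(\tau)$ to $\{i\}\cup P$. It is nonzero because $x_i=g_i+\tau$, and by (10) its $z$-part is a multiple of (12). Normalize and pass to a convergent subsequence. The limit $\psi\ne0$ is fixed by $J_k$ for $k\in P$, since these maps fix all the equilibria involved.

If the $z$-part of $\psi$ vanished, $\psi$ would lie in $\mathcal E$ and involve only auxiliary variables on $P$. No page outside $P$ reads those variables, because $u$ is memoryless. Then $\Gamma\psi=0$, contrary to Lemma 2. Rescaling $\psi$ gives (12). ◇

### 5.3 Proof of Theorem 2

For each small $\delta$, take $\tau$ from Lemma 4.

*Choice of a cell.* Let $D_P:=\sum_{k\in P}(1+\nu_k)$. The operator $\Gamma_P$ reads only the states in $\{i\}\cup P$, a space of dimension $D_P+1$, and its local matrix annihilates $\psi$. So $\operatorname{rank}\Gamma_P\le D_P$. For each gate, hub and input, $I-J_k$ has rank at most one.

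Over both cells, these bounds add up to $\dim\mathcal E+1$. Since $\Gamma$ is invertible, at most one bound is strict. Hence in one of the cells,

$$v_k\ne0\quad(k\in Q\cup\{r\}),\qquad\operatorname{rank}\Gamma_P=D_P.$$

We work in this cell. We have $h_r^Tv_r=(1+\alpha(1-\delta))\gamma$. If $\gamma<0$, then $J_r$ has an eigenvalue greater than one. If $\gamma=0$, then $J_r^t=I-tv_rh_r^T$ is unbounded. Lemma 2 excludes both cases, so $\gamma>0$.

*Three projections.* We compute three of the maps $\Pi_R$ from (9).

First take $R=Q'\cup\{r\}$. For $j\in Q'$, the vector $v_j$ is a nonzero multiple of $\mathbf e_j-\mathbf e_u$. These vectors and $v_r$ are linearly independent, so $h_k^T\Pi_Re=0$ for every $k\in R$.

Let $W$ add to a vector the unique element of $\operatorname{span}\{\mathbf e_j-\mathbf e_u:j\in Q'\}$ that makes it orthogonal to all $h_j$, $j\in Q'$. Then $\Pi_Re=W(e-\phi v_r)$ for a scalar $\phi$, and $h_r^T\Pi_Re=0$ gives

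$$\Delta\,\Pi_Re=\Delta\,We-(h_r^TWe)\,Wv_r,\qquad\Delta:=h_r^TWv_r. \tag{13}$$

This identity is homogeneous in $v_r$, so from now on we normalize $|v_r|=1$.

Second, $\Pi_{\{i\}}$ redistributes $e_r+e_i$ between $r$ and $i$ in the ratio $1:\eta$.

Third, the local kernel of $\Gamma_P$ is spanned by $\psi$. Therefore $\Pi_P$ replaces the $z$-entries on $\{i\}\cup P$ by the multiple of (12) with the same sum. It leaves the other $z$-entries unchanged. This description holds whatever the auxiliary variables do.

In all three cases the new $z$-part depends only on the old $z$-part. The product $\Pi_P\Pi_{\{i\}}\Pi_{Q'\cup\{r\}}$ thus induces a linear map $M$ on the zero-sum vectors of $\mathbb R^n$. By Lemma 2 its spectral radius satisfies $\varrho(M)\le1$, so

$$\varrho(\Delta M)\le|\Delta|. \tag{14}$$

*Passage to the limit.* Let $\delta\to0$ along a sequence on which the cell and the pages $i,\ell$ are constant and $v_r,\eta$ converge. We keep the same symbols for the limits. Then $\gamma\ge0$, the $\beta_k$ are not all zero, and $0\le\eta\le1/(\alpha d)<\alpha$. With $\sigma:=\beta_i+\beta_\ell$, (11) gives

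$$\beta_i\le\gamma/d,\qquad\sigma\le2\gamma/d. \tag{15}$$

In the limit, $W$ moves the entries on $Q'$ to $u$, and $\Pi_P$ moves the entries on $P$ to $i$. In particular,

$$Wv_r=\gamma\mathbf e_r-\beta_i\mathbf e_i-\beta_\ell\mathbf e_\ell-(\gamma-\sigma)\mathbf e_u,\qquad\Delta=\gamma+\alpha\sigma.$$

By (13), the matrices $\Delta M$ converge even if $\Delta$ tends to zero. Their limit satisfies (14), by continuity of the spectral radius.

Consider the plane of vectors

$$e=X\mathbf e_r+(Y-X)\mathbf e_i-Y\mathbf e_\ell.$$

On it, $We=e$ and $h_r^Te=(1+\alpha)X$. So (13) sends $e$ to $\Delta e-(1+\alpha)X\,Wv_r$. The entries of this vector at $r$ and $i$ sum to $\Delta Y-(1+\alpha)(\gamma-\beta_i)X$, and its entry at $\ell$ is $-\Delta Y+(1+\alpha)\beta_\ell X$. The other two projections bring it back to the plane. In the coordinates $(X,Y)$, the limit of $\Delta M$ therefore acts as

$$G=\begin{bmatrix}-\omega(\gamma-\beta_i)&\Delta/(1+\eta)\\-(1+\alpha)\beta_\ell&\Delta\end{bmatrix},\qquad\omega:=\frac{1+\alpha}{1+\eta}>1.$$

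We have $\varrho(G)\le|\Delta|$, and

$$\operatorname{tr}G=\Delta-\omega(\gamma-\beta_i),\qquad\det G=-\omega\Delta(\gamma-\sigma). \tag{16}$$

*The contradiction.* Suppose $\Delta>0$. By (15), $\Delta\le\gamma(1+2\alpha/d)$, so $\gamma>0$. Then (15), (16) and (8) give

$$\det(-\Delta I-G)=\Delta\big[2\Delta-\omega(2\gamma-\beta_i-\sigma)\big]\le\Delta\gamma\Big[2\Big(1+\frac{2\alpha}d\Big)-\omega\Big(2-\frac3d\Big)\Big]<0.$$

So $G$ has a real eigenvalue below $-\Delta$.

Suppose $\Delta=0$. We have $\gamma-\beta_i>0$: this follows from (15) if $\gamma>0$, while if $\gamma=0$ the smallest $\beta_k$ is negative. Thus $\operatorname{tr}G\ne0$ and $\varrho(G)>0$.

Suppose $\Delta<0$. Then $\sigma<0$ and $|\Delta|=\alpha|\sigma|-\gamma<\gamma-\sigma$. Hence $|\det G|>\Delta^2$.

Each case contradicts $\varrho(G)\le|\Delta|$. ◇

## 6. NUMERICAL EXAMPLES

Let $m=0.15$. Consider first the five-page web of Lagoa et al. (2017), with equally weighted links $1\to2,3,4$; $2\to1$; $3\to5$; $4\to2,3$; $5\to3$. For the seed $s=1$, its PageRank is $x^*\approx(0.228,0.092,0.332,0.065,0.282)$. Starting from $\mathbf e_1$, the first steps of (4) are:

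| Selected page | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ |
|---|---|---|---|---|---|
| 4 | 0.779 | 0 | 0 | 0.221 | 0 |
| 2 | 0.607 | 0.238 | 0 | 0.155 | 0 |
| 3 | 0.473 | 0.238 | 0.180 | 0.109 | 0 |
| 5 | 0.473 | 0.238 | 0.097 | 0.109 | 0.083 |

Each row is a probability vector, and nothing else is stored.

Next, take the web of Section 5 with uniform teleportation, so that $d=7$ and $\eta\to0$. Suppose the gate treats its inputs equally, with $\beta_k=\gamma/7$. By (16), $G/\Delta$ has eigenvalues approximately $0.902$ and $-1.178$. Each round of the three projections changes the sign of an error mode and amplifies it by about 18 percent.

## 7. CONCLUDING REMARKS

For solutions of Problem 1, consistency needs no auxiliary memory with one seed, and needs memory on all but a bounded number of pages with two or more seeds. Algorithm (4) uses the fact that all equations except one are homogeneous, while consistency implies the remaining one. The proof of Theorem 2 shows that only one equation can be omitted in this way, and a second seed is enough to build an unstable loop.

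The lower bound relies on weighted links and on the robustness requirements of Remark 1. It does not cover algorithms designed only for equal link weights, for one known selection rule, or for one prescribed initial state. These cases remain open, as does the best value of the additive constant.
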